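\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\one}{{\bm 1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Je}{\mathcal{J}^{\mathrm e}}
\newcommand{\Jp}{\mathcal{J}^{\mathrm p}}
\newcommand{\Jh}{\mathcal{J}^{\mathrm h}}
\newcommand{\Jse}{\mathcal{J}^{\mathrm e}_{\mathrm S}}
\newcommand{\Jsp}{\mathcal{J}^{\mathrm p}_{\mathrm S}}
\newcommand{\Jsh}{\mathcal{J}^{\mathrm h}_{\mathrm S}}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of Consistency for the Layer Separation Model\\ for Partial Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
In this paper, we give a short proof of the consistency theorem of Liu and Gu, which bounds the loss of a physics-informed neural network by a multiple of the layer separation (LySep) loss. One $3\times3$ triangular matrix controls how errors pass through a layer. Using it twice bounds the residual of the equation by a polynomial with nonnegative coefficients. A single Cauchy--Schwarz inequality then bounds the square of this polynomial by the product of two of its values: one is exactly the LySep loss, and the other is the consistency constant. The argument covers elliptic, parabolic and hyperbolic equations together and gives smaller constants. We also show by an example that one subscript in the originally printed constant must be corrected for general activation functions. The printed constant remains valid for the sine, hyperbolic tangent and logistic activations.
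\end{abstract}
\end{frontmatter}

\section{Introduction}
Grid-based solvers for partial differential equations (PDEs) become too expensive in high dimensions, and neural networks are a common substitute. A physics-informed neural network (PINN) \cite{Raissi2019} is trained by minimizing the mean squared residual $\mathcal J$ of the equation at sample points. Since all layers are nested inside $\mathcal J$, this minimization is difficult.

One remedy, due to Carreira-Perpi\~n\'an and Wang \cite{Carreira2014}, is to treat the outputs of the hidden layers as independent unknowns and to penalize violations of the relations between them. In \cite{LiuGuNg2025}, Liu et al.\ let the penalty weights depend on the unknowns, so that the penalized loss $\mathcal J_{\mathrm S}$ bounds $\mathcal J$ up to a constant factor. They proved this property, called consistency, for regression and first-order PDEs. In \cite{LiuGu2025}, Liu and Gu constructed such a layer separation (LySep) loss for second-order PDEs and three-layer networks. Their main result \cite[Theorem 2.1]{LiuGu2025} is
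\[
\mathcal J\le 2(d+1)\,C\,\mathcal J_{\mathrm S}
\]
for elliptic equations in dimension $d$, where $C$ depends only on the activation function. Cross-entropy losses were treated later in \cite{LiuNgGu2026}, where no derivatives of the network enter the loss.

The only proof of this result that we know is the original one. It estimates six intermediate errors, substitutes the estimates into one another, and expands them into sums of $2$, $5$ and $14$ terms. Each sum is then squared, and the terms are regrouped to form $\mathcal J_{\mathrm S}$.

In this work, we avoid the expansion, the termwise squaring and the regrouping. We prove one estimate for one layer and use it twice. This bounds the residual at a sample point by a polynomial $P(\xi,\eta)$ with nonnegative coefficients, which we keep as a product of matrices. Here $\xi$ lists three constants of the activation and $\eta$ lists the norms occurring in the loss. With squares taken entrywise, the Cauchy--Schwarz inequality gives
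\begin{equation}\label{eq:idea}
|\text{residual}|^2\le P(\xi,\eta)^2\le P(\xi^2,\one)\,P(\one,\eta^2).
\end{equation}
The key observation is that $P(\one,\eta^2)$ is exactly the LySep loss at that point. Hence $P(\xi^2,\one)$ is a consistency constant. The same argument proves the parabolic and hyperbolic theorems, whose proofs are omitted in \cite{LiuGu2025}.

The tools are elementary and known. Passing a value and its derivatives through a layer together is Taylor-mode automatic differentiation \cite{Griewank2008}. Layerwise propagation of errors comes from \cite{LiuGuNg2025}, and our one-layer estimate splits differences of products as \cite{LiuGuNg2025,LiuGu2025} do. The second inequality in \eqref{eq:idea} is the convexity property of posynomials used in geometric programming \cite[Section 4.5]{Boyd2004}. Our contribution is to identify the loss and the constant as two values of one polynomial. No result from these references is assumed.

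One subscript in the constant $C$ printed in \cite{LiuGu2025} needs correction: a factor $\max\{1,C_{\sigma'}\}$ should read $\max\{1,C_\sigma\}$. Without this change the inequality is false for some admissible activations. We prove the corrected theorem under the original hypotheses, and the printed one under a mild condition that holds whenever $|\sigma|\le2$ or $|\sigma'|\le2$. All references to \cite{LiuGu2025} are to its arXiv version.

Section \ref{sec:elliptic} recalls the models and states the theorem for elliptic PDEs, and Section \ref{sec:time} does so for time-dependent PDEs. Section \ref{sec:examples} examines the constants on examples, and Section \ref{sec:conclusion} concludes. The proofs are in \ref{sec:proof}.

\section{Elliptic Partial Differential Equations}\label{sec:elliptic}
Let $\Omega$ be the unit ball of $\mathbb R^d$, and let $c$ be a positive differentiable function. The problem in this section is
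\[
\nabla\cdot(c\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\]
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, $*$ for the entrywise product, and $\one$ for a list of ones.

\subsection{Fully Connected Neural Network}
As in \cite{LiuGu2025}, the network is
\[
\phi(\bx)=W_3\sigma\big(W_2\sigma(W_1\bx+b_1)+b_2\big)+b_3,
\]
with $W_1\in\mathbb R^{M\times d}$, $W_2\in\mathbb R^{M\times M}$, $W_3\in\mathbb R^{1\times M}$, $b_1,b_2\in\mathbb R^M$ and $b_3\in\mathbb R$. The activation $\sigma$ acts entrywise and satisfies the following hypothesis.
\begin{itemize}
\item[(H)] The functions $\sigma,\sigma',\sigma''$ have Lipschitz constants $C_\sigma,C_{\sigma'},C_{\sigma''}$ and are bounded in absolute value by $B_\sigma,B_{\sigma'},B_{\sigma''}$, respectively.
\end{itemize}
We set
\[
\alpha=\sup|\sigma'|,\qquad \beta=\sup|\sigma''|,\qquad \gamma=C_{\sigma''}.
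\]
Then $\alpha$ and $\beta$ are the least Lipschitz constants of $\sigma$ and $\sigma'$, so
\begin{equation}\label{eq:least}
\alpha\le\min\{C_\sigma,B_{\sigma'}\},\qquad \beta\le\min\{C_{\sigma'},B_{\sigma''}\}.
\end{equation}

\subsection{PINN Model for the Elliptic Equations}
The trial solution is $\chi\phi$, where $\chi(\bx)=\|\bx\|^2-1$ enforces the boundary condition. By the product rule, $\nabla\cdot(c\nabla(\chi\phi))$ equals
\begin{equation}\label{eq:Phi}
\Phi=K\phi+\sum_{i\in I}\big(K_i\,\partial_{x_i}\phi+\hat K_i\,\partial_{x_ix_i}\phi\big),
\end{equation}
where $I=\{1,\dots,d\}$ and the coefficients $K,K_i,\hat K_i$ are
\[
K^\e=2(dc+\bx\cdot\nabla c),\qquad K_i^\e=4x_ic+\chi\,\partial_{x_i}c,\qquad \hat K^\e_i=c\chi .
\]
Given points $\bx_1,\dots,\bx_N\in\Omega$ and $y_n=f(\bx_n)$, the PINN loss is
\begin{equation}\label{eq:J}
\Je=\frac1N\sum_{n=1}^N|\Phi(\bx_n)-y_n|^2 .
\end{equation}

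\subsection{Layer Separation with Auxiliary Variables}\label{sec:lysep}
The LySep model attaches to each point $\bx_n$ free vectors $a_1,a_2,d_{1i},d_{2i},q_i\in\mathbb R^M$ for $i\in I$; we suppress their index $n$. They stand for the two hidden pre-activations, their first derivatives, and the second derivatives of the second one. Their defects are
\begin{align*}
r_{a_1}&=\|W_1\bx_n+b_1-a_1\|, & r_{a_2}&=\|W_2\sigma(a_1)+b_2-a_2\|,\\
r_{d_{1i}}&=\|W_1(:,i)-d_{1i}\|, & r_{d_{2i}}&=\|W_2(\sigma'(a_1)*d_{1i})-d_{2i}\|,\\
&& r_{q_i}&=\|W_2(\sigma''(a_1)*d_{1i}*d_{1i})-q_i\|,
\end{align*}
where $W_1(:,i)$ is the column of $W_1$ that multiplies $x_i$. With the coefficients evaluated at $\bx_n$, the residual computed from these vectors is
\begin{multline*}
r_0=\Big|K\big(W_3\sigma(a_2)+b_3\big)+\sum_{i\in I}K_iW_3\big(\sigma'(a_2)*d_{2i}\big)\\
+\sum_{i\in I}\hat K_iW_3\big(\sigma''(a_2)*d_{2i}*d_{2i}+\sigma'(a_2)*q_i\big)-y_n\Big|.
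\end{multline*}
The weights are built from the numbers
\begin{gather*}
w_2=\|W_2\|_{\mathrm F},\quad w_3=\|W_3\|_{\mathrm F},\quad m_i=\|W_1(:,i)\|,\quad p_{li}=\|d_{li}\|,\quad v_i=\|q_i\|,\\
k=\max_n|K(\bx_n)|,\quad k_i=\max_n|K_i(\bx_n)|,\quad h_i=\max_n|\hat K_i(\bx_n)|.
\end{gather*}
The LySep loss is $\Jse=\frac1N\sum_{n=1}^N\ell_n$, where
\begin{equation}\label{eq:ell}
\ell_n=r_0^2+w_3^2\Big(\Lambda_{a_2}r_{a_2}^2+\sum_{i\in I}\big(\Lambda_{d_{2i}}r_{d_{2i}}^2+h_i^2r_{q_i}^2\big)\Big)
+w_3^2w_2^2\Big(\Lambda_{a_1}r_{a_1}^2+\sum_{i\in I}\Lambda_{d_{1i}}r_{d_{1i}}^2\Big)
\end{equation}
and
\begin{equation}\label{eq:weights}
\begin{aligned}
\Lambda_{a_2}&=k^2+\sum_{i\in I}\Big(k_i^2p_{2i}^2+h_i^2\big(v_i^2+w_2^2m_i^2p_{2i}^2\big)\Big),\\
\Lambda_{d_{2i}}&=k_i^2+h_i^2\big(p_{2i}^2+w_2^2m_i^2\big),\\
\Lambda_{a_1}&=k^2+\sum_{i\in I}\Big(k_i^2(p_{1i}^2+p_{2i}^2)+h_i^2\big(v_i^2+p_{1i}^2p_{2i}^2+m_i^2p_{1i}^2+w_2^2m_i^2(p_{1i}^2+p_{2i}^2)\big)\Big),\\
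\Lambda_{d_{1i}}&=k_i^2+h_i^2\big(p_{1i}^2+p_{2i}^2+m_i^2+w_2^2m_i^2\big).
\end{aligned}
\end{equation}
This is the loss of \cite[Section 2.3]{LiuGu2025}, written one sample at a time. The coefficient of each squared defect in \eqref{eq:ell} is the sum of the products $\omega\,\mathcal D(n,n)^2$ attached to it there.

To state the result, define
\begin{equation}\label{eq:g}
\begin{gathered}
g_0=\alpha^2+\alpha^4,\qquad g_1=\alpha^2+\alpha^4+\beta^2(1+2\alpha^2),\\
g_2=\alpha^2+\beta^2(2+5\alpha^2+\alpha^4+\beta^2+\alpha^2\beta^2)+2\alpha^2\gamma^2+\alpha^4\gamma^2 .
\end{gathered}
\end{equation}
The constant of \cite{LiuGu2025} has the form $C=\max\{1,2C_\sigma^2,2C_\sigma^4,5C_1^2,14C_2^2\}$, where
\begin{align*}
C_1&=\max\big\{B_{\sigma'}\max\{1,B_{\sigma'}\},\ C_{\sigma'}\max\{1,B_{\sigma'},C_\sigma\}\big\},\\
C_2&=\max\big\{B_{\sigma''}\max\{1,B_{\sigma'},C_{\sigma'},B_{\sigma'}^2,B_{\sigma'}C_{\sigma'}\},\ \max\{1,\mu\}\max\{C_{\sigma'},B_{\sigma'}C_{\sigma''}\}\big\}.
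\end{align*}
The printed value of $\mu$ is $C_{\sigma'}$, and the corrected value is $C_\sigma$.

\begin{thm}\label{thm:main}
Assume {\rm(H)} and let $\mu=C_\sigma$. Every choice of network parameters and auxiliary variables satisfies
\begin{equation}\label{eq:main}
\Je\le\big(1+g_0+d(g_1+g_2)\big)\,\Jse\le2(d+1)\,C\,\Jse .
\end{equation}
The same holds with $\mu=C_{\sigma'}$, provided that $\alpha\le2\max\{1,C_{\sigma'}\}$.
\end{thm}

The proviso is clear when $|\sigma'|\le2$. It also holds when $|\sigma|\le2$, because Taylor's formula gives $|\sigma(z+2)-\sigma(z-2)-4\sigma'(z)|\le4\beta$ and hence $\alpha\le1+\beta$. Section \ref{sec:counter} shows that it cannot be dropped. The printed value appears to be a slip: the estimates in \cite{LiuGu2025} lead to the factor $\max\{1,C_\sigma\}$, which also occurs in a commented-out line of that paper's source file.

The converse statement \cite[Theorem 2.2]{LiuGu2025} is immediate, as observed there. Choosing $a_1,a_2,d_{1i},d_{2i},q_i$ in turn so that their defects vanish gives $\Jse=\Je$.

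\section{Time-dependent Partial Differential Equations}\label{sec:time}
We now consider
\[
\partial_t^ju-\nabla\cdot(c\nabla u)=Q\quad\text{in }(0,T]\times\Omega
\]
with zero initial and boundary data. The equation is parabolic for $j=1$ and hyperbolic for $j=2$.

\subsection{PINN Models for Time-dependent Equations}
The network takes the additional input $x_0=t$, and the trial solution is $t^j\chi\phi$. Applying the operator to it gives \eqref{eq:Phi} with $I=\{0,1,\dots,d\}$. For $i\ge1$ the coefficients are $K_i=-t^jK_i^\e$ and $\hat K_i=-t^j\hat K_i^\e$, and the others are
\[
(K,K_0,\hat K_0)=\begin{cases}(\chi-tK^\e,\ t\chi,\ 0),&j=1,\\ (2\chi-t^2K^\e,\ 4t\chi,\ t^2\chi),&j=2.\end{cases}
\]
Formula \eqref{eq:J}, with sample points $(t_n,\bx_n)$ and $y_n=Q(t_n,\bx_n)$, defines $\Jp$ for $j=1$ and $\Jh$ for $j=2$.

\subsection{Layer Separation Model}
With these coefficients, the formulas of Section \ref{sec:lysep} give the losses $\Jsp$ and $\Jsh$ of \cite[Section 3.2]{LiuGu2025}. In the parabolic case $h_0=0$, so $q_0$ does not enter the loss and may be set to zero. The next result corresponds to Theorems 3.1 and 3.3 of \cite{LiuGu2025}.

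\begin{thm}\label{thm:time}
Assume {\rm(H)} and let $\mu$ be as in either case of Theorem \ref{thm:main}. Every choice of network parameters and auxiliary variables satisfies
\begin{align*}
\Jp&\le\big(1+g_0+g_1+d(g_1+g_2)\big)\,\Jsp\le(2d+3)\,C\,\Jsp,\\
\Jh&\le\big(1+g_0+(d+1)(g_1+g_2)\big)\,\Jsh\le2(d+2)\,C\,\Jsh .
\end{align*}
\end{thm}

\section{Examples}\label{sec:examples}
Both constructions below concern the elliptic problem with $M=N=1$, $\bx_1=0$ and $c\equiv1$. In this setting $\Phi(0)=2d\phi(0)-\Delta\phi(0)$, $k=2d$, $k_i=0$ and $h_i=1$.

\subsection{The Sine Activation}
For $\sigma=\sin$, which is used in the experiments of \cite{LiuGu2025}, we have $(g_0,g_1,g_2)=(2,5,14)$ and $C=14$. The elliptic, parabolic and hyperbolic constants become $19d+3$, $19d+8$ and $19d+22$, in place of $28d+28$, $28d+42$ and $28d+56$.

Linear growth in $d$ is necessary. Take $W_3=1$, $y_1=-d$ and $q_i=1$ for all $i$, and set all other parameters and auxiliary variables to zero. Then $\Je=d^2$ and $\Jse=d$.

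\subsection{A Counterexample to the Printed Constant}\label{sec:counter}
Let $d=1$, $R\ge22$, $s=R+R^{-1}$, and
\[
\sigma(z)=R^2\sin(z/R)+R^{-2}\sin(Rz).
\]
Hypothesis (H) holds with $C_\sigma=B_{\sigma'}=C_{\sigma''}=s$ and $C_{\sigma'}=B_{\sigma''}=2$. For $\mu=C_{\sigma'}$ we get $C_1=s^2$, $C_2=2s^2$ and $C=56s^4$. The printed inequality therefore asserts that $\Je\le224s^4\Jse$.

The function $\sigma$ is odd, with $\sigma'(0)=s$ and $\sigma'''(0)=-s$. Choose
\[
W_1=W_2=W_3=1,\quad b_1=\tau\ne0,\quad d_{11}=1,\quad d_{21}=s,\quad b_2=b_3=a_1=a_2=q_1=y_1=0 .
\]
Then $r_0=0$ and the only nonzero defect is $r_{a_1}=|\tau|$. Thus $\Jse=\Lambda_{a_1}\tau^2=2(s^2+3)\tau^2$.

On the other hand, $\phi(x)=G(x+\tau)$, where $G=\sigma\circ\sigma$ is odd, $G'(0)=s^2$ and $G'''(0)=-s^4-s^2$. Hence $\Phi(0)=2G(\tau)-G''(\tau)=s^2(s^2+3)\tau+O(\tau^3)$, and
\[
\lim_{\tau\to0}\frac{\Je}{\Jse}=\frac{s^2+3}{2}\,s^4>243s^4 .
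\]
So the printed inequality fails for small $\tau$, by a factor that is unbounded as $R\to\infty$. With $\mu=C_\sigma$ the constant $2(d+1)C$ equals $56s^6$, which has the correct order.

\section{Conclusion}\label{sec:conclusion}
This work derives the consistency of the LySep model from a one-layer estimate and one use of the Cauchy--Schwarz inequality. The proof also explains the weights \eqref{eq:weights}: they arise from a product of triangular matrices, one for each hidden layer, with every norm replaced by its square. Neither lemma of the proof refers to the depth, so the same product is a natural way to generate weights for deeper networks. How such weights perform in training remains to be tested.

\appendix
\section{The proof of Theorems \ref{thm:main} and \ref{thm:time}}\label{sec:proof}
\subsection{Two lemmas}
For a triple $Y=(a,p,q)$ of vectors, let $[Y]=(\|a\|,\|p\|,\|q\|)^\top$. Inequalities between such columns are meant entrywise. By the chain rule, layer $l\in\{2,3\}$ acts on a value and its first two derivatives in a fixed direction by
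\[
F_l(a,p,q)=\Big(W_l\sigma(a)+b_l,\ \ W_l\big(\sigma'(a)*p\big),\ \ W_l\big(\sigma''(a)*p*p+\sigma'(a)*q\big)\Big).
\]
For $\xi=(\alpha,\beta,\gamma)$ and scalars $m,y,z$, define
\[
A_\xi(m,y,z)=\begin{pmatrix}\alpha&0&0\\ \beta y&\alpha&0\\ \gamma my+\beta z&\beta(m+y)&\alpha\end{pmatrix}.
\]

\begin{lem}\label{lem:layer}
If $Y=(a,p,q)$, $Z=(\tilde a,\tilde p,\tilde q)$ and $\|\tilde p\|\le m$, then
\[
[F_l(Z)-F_l(Y)]\le w_l\,A_\xi(m,\|p\|,\|q\|)\,[Z-Y].
\]
\end{lem}
\begin{proof}
The bias cancels, and $W_l$ contributes at most the factor $w_l$. The first row is the Lipschitz bound for $\sigma$. With all products entrywise,
\begin{align*}
\sigma'(\tilde a)\tilde p-\sigma'(a)p&=\big(\sigma'(\tilde a)-\sigma'(a)\big)p+\sigma'(\tilde a)(\tilde p-p),\\
\sigma''(\tilde a)\tilde p^2-\sigma''(a)p^2&=\big(\sigma''(\tilde a)-\sigma''(a)\big)\tilde pp+\big(\sigma''(\tilde a)\tilde p+\sigma''(a)p\big)(\tilde p-p).
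\end{align*}
Take norms, using $\|x*y\|\le\|x\|_\infty\|y\|\le\|x\|\|y\|$. The first identity gives the second row. The second identity, added to the first with $q,\tilde q$ in place of $p,\tilde p$, gives the third row.
\end{proof}

\begin{lem}\label{lem:cs}
If $P$ is a polynomial with nonnegative coefficients in two lists of real variables $\xi$ and $\eta$, then $P(\xi,\eta)^2\le P(\xi^2,\one)\,P(\one,\eta^2)$, where the lists are squared entrywise.
\end{lem}
\begin{proof}
In multi-index notation, this is the Cauchy--Schwarz inequality
\[
\Big(\sum c_{ab}\,\xi^a\eta^b\Big)^2\le\Big(\sum c_{ab}\,\xi^{2a}\Big)\Big(\sum c_{ab}\,\eta^{2b}\Big).\qedhere
\]
\end{proof}

\subsection{The proof of Theorem \ref{thm:main}}
\emph{Step 1: the polynomial.} Fix a sample point $\bx_n$. For $i\in I$, the true and the auxiliary triples are
\[
Z_{1i}=(W_1\bx_n+b_1,\,W_1(:,i),\,0),\quad Z_{2i}=F_2(Z_{1i}),\qquad
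Y_{1i}=(a_1,d_{1i},0),\quad Y_{2i}=(a_2,d_{2i},q_i).
\]
The middle entries of $Z_{1i}$ and $Z_{2i}$ have norms at most $m_i$ and $\alpha w_2m_i$. Accordingly, put
\[
A_{1i}=A_\xi(m_i,p_{1i},0),\qquad A_{2i}=A_\xi(\alpha w_2m_i,p_{2i},v_i).
\]
By the definition of the defects,
\[
\rho_{1i}:=(r_{a_1},r_{d_{1i}},0)^\top=[Z_{1i}-Y_{1i}],\qquad
\rho_{2i}:=(r_{a_2},r_{d_{2i}},r_{q_i})^\top=[F_2(Y_{1i})-Y_{2i}].
\]
Lemma \ref{lem:layer}, the triangle inequality, and Lemma \ref{lem:layer} again give
\[
[F_3(Z_{2i})-F_3(Y_{2i})]\le w_3A_{2i}[Z_{2i}-Y_{2i}]\le w_3A_{2i}\big(\rho_{2i}+w_2A_{1i}\rho_{1i}\big).
\]
Now $F_3(Z_{2i})=(\phi,\partial_{x_i}\phi,\partial_{x_ix_i}\phi)(\bx_n)$, and replacing these triples by $F_3(Y_{2i})$ in \eqref{eq:Phi} turns $|\Phi(\bx_n)-y_n|$ into $r_0$. Let $\kappa_i=(\delta_{i1}k,\,k_i,\,h_i)$, where the Kronecker delta counts the zeroth-order term once. Then
\begin{equation}\label{eq:P}
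|\Phi(\bx_n)-y_n|\le P(\xi,\eta):=r_0+w_3\sum_{i\in I}\kappa_iA_{2i}\big(\rho_{2i}+w_2A_{1i}\rho_{1i}\big).
\end{equation}
Here $\eta$ lists $r_0$, the defects, and $w_2,w_3,m_i,p_{li},v_i,k,k_i,h_i$. Regarding the entries of $\xi$ and $\eta$ as independent variables, $P$ is a polynomial with nonnegative coefficients. We evaluate the two factors in Lemma \ref{lem:cs}.

\medskip
\emph{Step 2: the loss.} At $(\one,\eta^2)$, two multiplications of a row by a matrix give
\begin{align*}
\kappa_iA_{2i}&=\big(\nu_i,\ \ \Lambda_{d_{2i}},\ \ h_i^2\big),\qquad\text{where }\nu_i=\delta_{i1}k^2+k_i^2p_{2i}^2+h_i^2(w_2^2m_i^2p_{2i}^2+v_i^2),\\
\kappa_iA_{2i}A_{1i}&=\big(\nu_i+p_{1i}^2(\Lambda_{d_{2i}}+h_i^2m_i^2),\ \ \Lambda_{d_{1i}},\ \ h_i^2\big).
\end{align*}
By \eqref{eq:weights}, the first entries of these rows sum over $i$ to $\Lambda_{a_2}$ and $\Lambda_{a_1}$, respectively. So \eqref{eq:P} becomes \eqref{eq:ell}; that is, $P(\one,\eta^2)=\ell_n$.

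\medskip
\emph{Step 3: the constant.} At $(\xi^2,\one)$, we have $\kappa_i=(\delta_{i1},1,1)$, and the column it multiplies in \eqref{eq:P} is
\[
\begin{pmatrix}\alpha^2&0&0\\ \beta^2&\alpha^2&0\\ \alpha^2\gamma^2+\beta^2&\beta^2(\alpha^2+1)&\alpha^2\end{pmatrix}
\begin{pmatrix}1+\alpha^2\\ 1+\alpha^2+\beta^2\\ 1+2\beta^2+\gamma^2\end{pmatrix}
=\begin{pmatrix}g_0\\ g_1\\ g_2\end{pmatrix}.
\]
Hence $P(\xi^2,\one)=1+g_0+d(g_1+g_2)$. Applying Lemma \ref{lem:cs} to \eqref{eq:P} and averaging over $n$ proves the first inequality in \eqref{eq:main}.

It remains to compare this constant with $C$. In both cases of the theorem, $\alpha\le2\max\{1,\mu\}$. Together with \eqref{eq:least}, this gives
\[
\max\{\alpha,\alpha^2\}\le C_1,\qquad \beta\max\{1,\alpha,\alpha^2,\beta,\alpha\beta\}\le C_2,\qquad \alpha\gamma\le C_2,\qquad \alpha^2\gamma\le2C_2 .
\]
By \eqref{eq:g}, $g_0\le2C_1^2$, $g_1\le2C_1^2+3C_2^2$ and $g_2\le C_1^2+16C_2^2$. Since $1\le C$, $C_1^2\le C/5$ and $C_2^2\le C/14$, we obtain
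\begin{equation}\label{eq:compare}
1+g_0\le2C,\qquad g_1\le C,\qquad g_1+g_2\le\Big(\frac35+\frac{19}{14}\Big)C\le2C .
\end{equation}
This proves the second inequality in \eqref{eq:main}.\qed

\subsection{The proof of Theorem \ref{thm:time}}
Steps 1 and 2 use only the form \eqref{eq:Phi} of the operator, so they apply with $I=\{0,\dots,d\}$. In the hyperbolic case, the index $i=0$ adds $g_1+g_2$ to $P(\xi^2,\one)$. In the parabolic case $h_0=0$, so we take $\kappa_0=(0,k_0,0)$ and omit $h_0$ from $\eta$; the index $i=0$ then adds only $g_1$. Lemma \ref{lem:cs} and \eqref{eq:compare} give both statements.\qed

\begin{thebibliography}{9}
\bibitem{Raissi2019}
M.~Raissi, P.~Perdikaris, G.~E. Karniadakis, Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations, J. Comput. Phys. 378 (2019) 686--707.

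\bibitem{Carreira2014}
M.~\'A. Carreira-Perpi\~n\'an, W.~Wang, Distributed optimization of deeply nested systems, in: Proceedings of the 17th International Conference on Artificial Intelligence and Statistics, 2014. arXiv:1212.5921.

\bibitem{LiuGuNg2025}
Y.~Liu, Y.~Gu, M.~K. Ng, Deep learning optimization using self-adaptive weighted auxiliary variables, 2025. arXiv:2504.21501.

\bibitem{LiuGu2025}
Y.~Liu, Y.~Gu, Layer separation deep learning model with auxiliary variables for partial differential equations, 2025. arXiv:2507.12766.

\bibitem{LiuNgGu2026}
Y.~Liu, M.~K. Ng, Y.~Gu, A layer separation optimization framework for cross-entropy training in deep learning, 2026. arXiv:2604.23225.

\bibitem{Griewank2008}
A.~Griewank, A.~Walther, Evaluating Derivatives: Principles and Techniques of Algorithmic Differentiation, 2nd ed., SIAM, 2008.

\bibitem{Boyd2004}
S.~Boyd, L.~Vandenberghe, Convex Optimization, Cambridge University Press, 2004.
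\end{thebibliography}
\end{document}
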